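# How Sparse Can a Stochastic Packing Market Be?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Golovin showed that a market whose deals contain at most $k$ items, each deal appearing independently with probability $p$, can be thinned to about $1/p$ deals per item while losing a factor $O(k)$ in expected packing value. We ask what it costs to do better. For unit payoffs, degree one already preserves a fraction $p$ of the value. We show that for fixed $p$, preserving any fixed fraction strictly between $p$ and $1$ requires degree $k^{\Omega(k)}$ in the worst case, and that degree $k^{O(k)}$ suffices if computation is unrestricted. We also show that when $p\le 1/(4k^2)$, degree $\lceil 1/p\rceil$ can force a loss of $\Omega(k/\log k)$. The main construction is a family of $k^{\Omega(k)}$ packings that cannot be mixed into another large packing.

**General Terms:** Theory, Economics

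**Keywords:** Sparsification, Set Packing, Stochastic Matching, Lower Bounds, Rainbow Matchings

## 1. INTRODUCTION

A planner who is unsure which deals will be accepted has a reason to propose many of them. Proposals are not free, however: they take up the participants' attention, and an accepted proposal may have to be withdrawn. Golovin [12] introduced stochastic packing markets to study this tension. He showed that a planner can discard almost all potential deals and keep an $\Omega(1/k)$ fraction of the market's value, where $k$ is the size of the largest deal. One might hope that a moderately longer list of proposals would keep most of the value.

An example shows what can go wrong. A tour operator has $M$ customers and $N$ possible timetables, with one deal for each customer and timetable. Deals from the same timetable are compatible, and deals from different timetables conflict. Each deal is accepted independently with a fixed probability $p$. If $N$ is much larger than $p^{-M}$, some timetable will probably suit everyone. An operator who proposes only $e^{o(M)}$ timetables will serve about $pM$ customers, which a single timetable also achieves.

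The strength of this example depends on how many timetables can be made to exclude each other using deals of $k$ items. If every two deals from different timetables must conflict, Bollobás's set-pair inequality [6] allows at most $\binom{2k}{k}<4^k$. We show that $k^{\Omega(k)}$ are possible once conflicts are required only within large groups of deals.

Formally, a market is a finite hypergraph $G$ whose edges, the deals, are nonempty and have size at most $k$. A *packing* is a collection of pairwise disjoint edges, and $\nu(G)$ is the largest size of a packing. The random hypergraph $G_p$ keeps each edge independently with probability $p$, and
$$\mathcal E_p(G):=\mathbf E[\nu(G_p)].$$
The planner seeks $H\subseteq G$ of small maximum degree for which $\mathcal E_p(H)/\mathcal E_p(G)$ is large. Taking $H$ to be a maximum packing gives degree one and ratio at least $p$.

### Our Contributions.

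All results concern unit payoffs and a common probability $p$. The lower bounds therefore apply to Golovin's more general model too, and they make no complexity assumptions.

- **Beating the trivial ratio.** For fixed $p,\varepsilon\in(0,1)$ and large $k$, exceeding the ratio $p+\varepsilon$ can require degree $k^{\Omega(k)}$ (Theorem 3.1). This is the main result.
- **Larger losses.** For an absolute constant $c>0$, large $k$, and $p$ sufficiently small in terms of $k$, degree $k^{ck/g}/p$ can force a loss of $g$, for every $1\le g\le k^c$ (Theorem 3.2).
- **Degree near $1/p$.** For $k\ge3$, $C\ge1$ and $p\le 1/(2Ck^2)$, degree $C/p$ can force a loss of $k/(9\ln(Ck))$ (Theorem 3.3). Thus Golovin's $O(k)$ is within a logarithm of optimal.
- **A matching upper bound.** Ratio $1-\varepsilon$ is always attainable with degree $(k/\varepsilon)^{O(k/\varepsilon)}/p$ (Theorem 4.1). This is an existence statement, not an efficient algorithm.

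For fixed $p$ and $k\to\infty$, the best guaranteed ratio is therefore $p+o(1)$ at degree $k^{o(k)}$ and $1-o(1)$ at degree $k^{\omega(k)}$.

### 1.1 Related Work.

Golovin obtains loss $4k$ with expected degree at most $1/p$. He obtains loss $4\alpha k$ with maximum degree $\lceil1/p\rceil$, where $\alpha$ is the loss in rounding a linear program [12, Lemma 4.2 and Corollary 3.3].

The same question was later studied as stochastic matching with few queries, beginning with Blum et al. [5]. For graphs, Derakhshan, Ghasemi and Yu [9] reach ratio $1-\varepsilon$ with degree $O_\varepsilon(1/p)$, even with weights. Behnezhad [3] does so with degree $\mathrm{poly}(1/\varepsilon)/p$ for unit weights. Lower bounds of $\Omega(1/p)$ and $\Omega(1/(\varepsilon p))$ appear in [2] and [3]. For $k$-set packing and the intersection of $k$ matroids, the guarantees in [5, 10, 17] are of order $1/k$ or smaller. Dughmi, Kalayci and Patel [10] also show that general packing problems need not have constant-factor sparsifiers of degree $\mathrm{poly}(1/p)$. We know of no earlier lower bound on the degree that is superexponential in $k$.

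Mutually exclusive blocks, like our timetables, are a standard source of bad examples. Kleinberg and Weinberg [14] use them for prophet inequalities. Gargano, Körner and Vaccaro [11] and Alon and Alweiss [1] construct exponentially many blocks with pairwise exclusion. The closest combinatorial result is that of Pohoata, Sauermann and Zakharov [19, Theorem 4.2]. For fixed $t$ and large $k$, they find at least $t^{k-o(k)}$ packings of size $t$ that cannot be mixed into another packing of size $t$. For constant-factor lower bounds we must also exclude mixtures much smaller than the original packings, and let $t$ grow polynomially with $k$.

### Notations and Conventions.

We write $[n]=\{1,\dots,n\}$ and identify a hypergraph with its edge set. To *pad* an edge is to add vertices belonging to no other edge until it has size $k$. Padding changes no conflicts, and it makes edges of size less than $k$ distinct. Our lower bounds hold for every admissible $H$, so they also cover random choices of $H$ made independently of $G_p$. We have not optimized constants.

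## 2. RIGID SET SYSTEMS

An *$(N,m,t)$-rigid system of rank $k$* consists of sets $S_i(a)$ of size at most $k$, one for each *position* $i\in[m]$ and each of $N$ *labels* $a$, such that:

- **(R1)** For each $a$, the sets $S_1(a),\dots,S_m(a)$ are pairwise disjoint.
- **(R2)** If $T\subseteq[m]$, $|T|\ge t$, and the sets $S_i(a^i)$ for $i\in T$ are pairwise disjoint, then the labels $a^i$ are all equal.

For an integer $r\ge2$, put
$$q=2^r,\qquad m=q^{96}/2,\qquad t=3m/q,\qquad k_0=8m^4q^3=q^{387}/2. \tag{2.1}$$

**THEOREM 2.1.** *For all integers $r\ge2$ and $h\ge1$ there is a $(q^{hk_0/16},m,t)$-rigid system of rank $hk_0$.*

The sets must certify agreement on $\Omega(\log q)$ bits of the label per vertex. By the set-pair inequality, two sets of equal size cannot do this, although a small set and a much larger one can. We let one large set test many small sets at once, and then share the large sets evenly among the positions.

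The first ingredient is a binary relative of Nikodym sets. We find disjoint regions such that each point of a dense set lies on a flat whose other points belong to any chosen region.

**LEMMA 2.2.** *Let $d=96r$. There are pairwise disjoint sets $P,X_1,\dots,X_q\subseteq\mathbb F_2^d$ with $|P|=m$, and linear maps $\phi_{v,j}:\mathbb F_2^r\to\mathbb F_2^d$, such that*
$$v+\phi_{v,j}(y)\in X_j\qquad\text{for all }v\in P,\ j\in[q],\ y\ne0.$$

**PROOF.** Choose centers $\xi_1,\dots,\xi_q\in\mathbb F_2^d$ and a linear map $\Phi:\mathbb F_2^r\to\mathbb F_2^d$ uniformly and independently. Call two points *near* if their Hamming distance is at most $3d/8$. Let $X_j$ consist of the points near $\xi_j$ and near no other center. With $\wedge$ denoting the coordinatewise product, set
$$\phi_{v,j}(y)=(v+\xi_j)\wedge\Phi(y).$$
Call $v$ *good* if it is near no center and $v+\phi_{v,j}(y)\in X_j$ for all $j$ and all $y\neq0$.

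Take $v$ uniformly at random, fix $j$ and $y\ne0$, and let $x=v+\phi_{v,j}(y)$. Then
$$x+\xi_j=(v+\xi_j)\wedge(\mathbf 1+\Phi(y))$$
has independent coordinates, each equal to $1$ with probability $1/4$. The vectors $v+\xi_j$ and $x+\xi_{j'}$, for $j'\ne j$, are each uniform.

So $v$ is good unless one of at most $q+q^2(q-1)\le q^3$ events occurs. Each is a one-sided deviation of at least $d/8$ in a sum of $d$ independent bits, and has probability at most $e^{-d/32}=e^{-3r}$ by Hoeffding's inequality. The total is at most $(8/e^3)^r<1/2$. Some choice of centers and $\Phi$ therefore has at least $2^{d-1}=m$ good points. Let $P$ consist of $m$ of them. $\square$

Translating all of $\mathbb F_2^d$ by $\phi_{v,j}(y)$ gives an equality test on $y$ between $v$ and $X_j$. We want to run all $mq$ tests on the same vertices. Gargano, Körner and Vaccaro [11] combine two tests by looking at the first and last places where two strings differ, and [1] iterates that argument. We lay the string out in the plane, where every direction has its own extreme point.

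**LEMMA 2.3.** *Let $D=mq$. There is an alphabet $\Sigma$ of size $q^{D^3}$, with sets $A_1(u),\dots,A_m(u),B_1(u),\dots,B_q(u)$ for each $u\in\Sigma$, such that:*

1. *for each $u$, these $m+q$ sets are pairwise disjoint;*
2. *$A_i(u)\cap B_j(u')\ne\emptyset$ for all $i,j$ whenever $u\ne u'$;*
3. *$|A_i(u)|=4D^3$ and $|B_j(u)|=4D^3|X_j|$.*

**PROOF.** Write $P=\{v_1,\dots,v_m\}$ and list the maps $\phi_{v_i,j}$ as $\psi_1,\dots,\psi_D$. Let $\Sigma$ be the set of functions $u:\mathbb Z^2\to\mathbb F_2^r$ that vanish outside $[D]\times[D^2]$. Put $o_\alpha=(\alpha,\alpha^2)$ and $\Lambda=[2D]\times[2D^2]$. For $z\in\Lambda$ define
$$c_z(u)=\sum_{\alpha=1}^D\psi_\alpha\big(u(z-o_\alpha)\big),$$
and let
$$A_i(u)=\{(z,v_i+c_z(u)):z\in\Lambda\},\qquad B_j(u)=\{(z,x+c_z(u)):z\in\Lambda,\ x\in X_j\}.$$
Properties 1 and 3 are immediate.

For property 2, let $\alpha$ be the index of $\phi_{v_i,j}$, and put $w=u+u'\ne0$. Choose $\omega$ in the support of $w$ to minimize the linear function $f(x_1,x_2)=x_2-2\alpha x_1$. Let $z=\omega+o_\alpha\in\Lambda$. For $\beta\ne\alpha$,
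$$f(z-o_\beta)=f(\omega)-(\beta-\alpha)^2<f(\omega),$$
so $w(z-o_\beta)=0$. Hence $c_z(u)+c_z(u')=\phi_{v_i,j}(w(\omega))$. Since $w(\omega)\ne0$, Lemma 2.2 gives $v_i+c_z(u)\in X_j+c_z(u')$. $\square$

**PROOF OF THEOREM 2.1.** First choose permutations $\pi_1,\dots,\pi_q$ of $[m]$ such that
$$\Big|\bigcup_j\pi_j(T)\Big|>m/2\qquad\text{whenever }|T|\ge t. \tag{2.2}$$
Independent uniform permutations work with positive probability. Indeed, they all map a given $t$-set into a given $(m/2)$-set with probability at most $2^{-tq}=8^{-m}$, and there are at most $4^m$ such pairs of sets.

Identify $\Sigma$ with the finite field of the same order. The labels are the Reed–Solomon codewords $a=(a_1,\dots,a_m)\in\Sigma^m$ obtained by evaluating polynomials of degree less than $m/2$ at $m$ distinct points. There are $|\Sigma|^{m/2}=q^{k_0/16}$ labels, and two distinct labels agree in fewer than $m/2$ coordinates.

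Use one copy of Lemma 2.3 for each coordinate:
$$S_i(a)=\bigcup_{s\in[m]}\{s\}\times A_i(a_s)\ \ \cup\ \ \bigcup_{j\in[q]}\{\pi_j(i)\}\times B_j\big(a_{\pi_j(i)}\big).$$
This set has size $4D^3(m+\sum_j|X_j|)\le4D^3\cdot2m=k_0$. In each copy, each of the $m+q$ sets is assigned to exactly one position, so (R1) holds.

Suppose the sets $S_i(a^i)$, $i\in T$, are pairwise disjoint, with $|T|\ge t$. Let $s=\pi_j(i)$ for some $i\in T$. For every other $i'\in T$, the set $A_{i'}(a^{i'}_s)$ misses $B_j(a^i_s)$, so $a^{i'}_s=a^i_s$. By (2.2), all the labels agree in more than $m/2$ coordinates, and hence are equal.

This proves the case $h=1$. In general, take $h$ copies on disjoint ground sets, use $h$-tuples of labels, and let each set be the union of its $h$ components. $\square$

## 3. SPARSIFICATION LOWER BOUNDS

We now prove the main result.

**THEOREM 3.1.** *For every $p,\varepsilon\in(0,1)$ there is $c=c(p,\varepsilon)>0$ with the following property. For all sufficiently large $k$ there is a $k$-uniform hypergraph $G$ such that every $H\subseteq G$ of maximum degree at most $k^{ck}$ satisfies*
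$$\mathcal E_p(H)\le(p+\varepsilon)\,\mathcal E_p(G).$$

At constant $p$, the timetable example needs $\Theta(k\log k)$ customers, which is more than our rigid systems have positions. We therefore link many systems in a grid.

**PROOF.** All asymptotics are for $k\to\infty$ with $p,\varepsilon$ fixed.

*The instance.* Put
$$\ell=\Big\lfloor\Big(\frac{k\ln k}{40000\ln(1/p)}\Big)^{1/5}\Big\rfloor,\qquad M=\ell^5.$$
Take the least $r$ in (2.1) for which $m\ge\ell$. Then $m=O(\ell)$ and $q=k^{1/480+o(1)}$, so $t=o(\ell)$ and $k_0=o(k)$. Theorem 2.1 with $h=\lfloor(k-2)/(5k_0)\rfloor$ gives a rigid system with
$$\ln N=(1+o(1))\frac{k\ln k}{38400}.$$
In particular, $Np^M\to\infty$.

Give each axis-parallel line of the grid $[\ell]^5$ its own copy of the ground set of this system. For each point $x\in[\ell]^5$ and label $a$, form an edge $e(x,a)$. It consists of a vertex representing $x$ and, for each $i\in[5]$, the copy of $S_{x_i}(a)$ on the line through $x$ in direction $i$. These edges have size at most $k-1$. Pad them to obtain $G$.

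A packing uses each point at most once. By (R1), the $M$ edges with any one label form a packing. Each label appears in full with probability $p^M$, independently of the others. Thus $\mathcal E_p(G)=(1-o(1))M$.

*The structure of a packing.* Let $\delta=\varepsilon/7$ and $L=\lceil\delta^{-5}\rceil$. Let $H$ be nonempty with maximum degree $\Delta\le k^{ck}$. It uses at most $M\Delta$ labels. Call the $\ell^4$ lines in the first direction *rows*. A *plan* assigns to each row a label used by $H$, with at most $L$ distinct labels overall. Its edges are the $M$ edges $e(x,a)$ of $G$ in which $a$ is the label of the row of $x$.

We claim that every packing in $H$ has at most $5\delta M$ edges outside some plan. Start with the points used by the packing. While some line contains at least one but fewer than $\delta\ell$ remaining points, delete those points. Each of the $5\ell^4$ lines is cleared at most once, so at most $5\delta M$ points are deleted.

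Every line that still contains a point contains at least $\delta\ell\ge t$ of them. By (R2), they all carry the same label. So the remaining points with a given label form a set that meets each line in either zero or at least $\delta\ell$ points. A nonempty set with this property has at least $(\delta\ell)^5$ points: it meets at least $\delta\ell$ parallel slices, and we can induct on the dimension. Thus at most $L$ labels remain, with at most one in each row. This proves the claim.

*Counting plans.* There are at most $(M\Delta)^LL^{\ell^4}$ plans. By Hoeffding's inequality, a given plan has more than $(p+\delta)M$ edges in $G_p$ with probability at most $e^{-2\delta^2M}$. Since $M=\Theta(k\ln k)$, we can choose $c>0$ so that $Lck\ln k\le\delta^2M$. The probability that any plan has that many edges is then at most
$$\exp\big(L\ln M+\ell^4\ln L-\delta^2M\big)=o(1).$$
Hence $\mathcal E_p(H)\le(p+6\delta+o(1))M$, uniformly in $H$, and the theorem follows. $\square$

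### 3.1 Larger Losses

For small $p$ the grid is unnecessary, and the loss can grow with $k$.

**THEOREM 3.2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$ and all $p>0$ sufficiently small in terms of $k$. There is a $k$-uniform $G$ such that, for every $1\le g\le k^c$, every $H\subseteq G$ with $|H|\le k^{ck/g}\,\nu(G)/p$ satisfies*
$$\mathcal E_p(H)\le\mathcal E_p(G)/g.$$
*This includes every $H\subseteq G$ of maximum degree at most $k^{ck/g}/p$.*

**PROOF.** Take the largest $r$ with $k_0\le k-2$, and let $h=\lfloor(k-2)/k_0\rfloor$. The system of Theorem 2.1 has $q=\Theta(k^{1/387})$, $m=O(k^{1/4})$ and $\ln N=\Omega(k\ln k)$. Choose $c\le1/400$ so that $k^{ck}\le N^{1/16}$ for large $k$.

Put $\theta=N^{-1/m}\le1/2$ and suppose $p\le\theta$. Add to $S_i(a)$ a vertex representing $i$, take $\lceil2\theta/p\rceil$ copies of the resulting set, and pad each copy. These edges form $G$. We have $\nu(G)=m$, and a subhypergraph of maximum degree $\Delta$ has at most $m\Delta$ edges.

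The probability that some copy of $S_i(a)$ appears is at least $1-e^{-2\theta}\ge\theta$ and at most $3\theta$. Each label therefore yields a packing of size $m$ with probability at least $1/N$, independently of the others. Thus $\mathcal E_p(G)\ge m/2$.

Let $s=\lfloor m/(4g)\rfloor$. For large $k$ we have $g\le q/24$, so $s\ge t$ and $s\ge m/(8g)$. If $\nu(H_p)>s$, then by (R2) some edge of $H$ appears together with edges of the same label at $s$ other positions. This has probability at most
$$p|H|\binom ms(3\theta)^s\le k^{ck/g}\,m\,4^mN^{-1/(8g)}\le m\,4^mN^{-1/(16g)}\le\frac1{4g}.$$
The last step uses $(\ln N)/g=\Omega(k^{0.99})$. Hence $\mathcal E_p(H)\le s+m/(4g)\le m/(2g)$. $\square$

### 3.2 Degree Close to $1/p$

At the degrees considered in [12], a simpler instance forces a nearly linear loss.

**THEOREM 3.3.** *Let $k\ge3$, $C\ge1$ and $0<p\le1/(2Ck^2)$. There is a $k$-uniform $G$ such that every $H\subseteq G$ of maximum degree at most $C/p$ satisfies*
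$$\mathcal E_p(H)\le\frac{9\ln(Ck)}{k}\,\mathcal E_p(G).$$

We use Pippenger's theorem (see [18]). For fixed $k$, suppose a $k$-uniform hypergraph has all degrees $(1+o(1))d$ with $d\to\infty$, and every two vertices lie in $o(d)$ common edges. Then some packing covers all but an $o(1)$ fraction of its vertices.

**PROOF.** Let $n$ be a prime tending to infinity, with $k,C,p$ fixed. The vertex set is $[k]\times\mathbb F_n$, and the edges are the sets $\{(z,a+bz):z\in[k]\}$ for $a,b\in\mathbb F_n$. Every degree is $n$, and two edges share at most one vertex. Chernoff's bound and Pippenger's theorem give $\mathcal E_p(G)=(1-o(1))n$.

Put $K=Ck$, $y=n/k$ and $\tau=y/(Kp)\ge2n$. Then $|H|\le Cn/p=K^2\tau$. If $F\subseteq G$ and $|F|\ge2n$, the number of ordered pairs of distinct intersecting edges in $F$ is
$$\sum_v\deg_F(v)(\deg_F(v)-1)\ge k|F|\Big(\frac{|F|}n-1\Big)\ge\frac{|F|^2}{2y}.$$
So some edge meets at least $|F|/(2y)$ others.

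We count packings by the method of Kleitman and Winston [15]. Given a packing $Q\subseteq H$, start with $F=H$ and $Q_0=\emptyset$. While $|F|>\tau$, select the edge of $F$ meeting the most others in $F$, breaking ties by a fixed order, and delete it from $F$. If it belongs to $Q$, also add it to $Q_0$ and delete every edge that meets it.

Each addition to $Q_0$ multiplies $|F|$ by at most $1-1/(2y)$. Thus $|Q_0|\le f:=\lceil4y\ln K\rceil$. The final $F$ is determined by $Q_0$, has at most $\tau$ edges, and contains $Q\setminus Q_0$. The expected number of packings of size $2f$ in $H_p$ is therefore at most
$$\sum_{i=0}^f\frac{(Ky)^i}{i!}\cdot\frac{(y/K)^{2f-i}}{(2f-i)!}\le\frac{(2y)^{2f}}{(2f)!}\le\Big(\frac{ey}{f}\Big)^{2f}\le\Big(\frac e4\Big)^{2f}=o(1).$$
Since $\nu(G)\le n$, we get $\mathcal E_p(H)\le2f+o(n)=(8\ln K/k+o(1))n$, uniformly in $H$. $\square$

Taking $C=2$ covers degree $\lceil1/p\rceil$.

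## 4. A MATCHING UPPER BOUND

This section shows that the exponent in Theorem 3.1 has the right order.

**THEOREM 4.1.** *There is an absolute constant $C_0$ such that the following holds. Let $k\ge2$, $p\in(0,1]$, $\varepsilon\in(0,1/2]$ and $K=(k/\varepsilon)^{C_0k/\varepsilon}$. Every hypergraph $G$ with edges of size at most $k$ has a subhypergraph $H$ with maximum degree at most $K/p$ such that*
$$|H|\le K\mathcal E_p(G)/p\qquad\text{and}\qquad\mathcal E_p(H)\ge(1-\varepsilon)\mathcal E_p(G).$$

The proof repeatedly halves the logarithm of $p|F|/\mathcal E_p(F)$.

**LEMMA 4.2.** *There is an absolute constant $C_1$ such that the following holds. Let $s\ge16$ be an integer with $\eta:=C_1k(\ln s)/s\le1/2$. If $F$ is nonempty, has edges of size at most $k$, and satisfies $|F|\le e^s\mathcal E_p(F)/p$, then some $F'\subseteq F$ satisfies*
$$\mathcal E_p(F')\ge(1-\eta)\mathcal E_p(F)\qquad\text{and}\qquad|F'|\le e^{s/2}\mathcal E_p(F')/p.$$

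**PROOF OF THEOREM 4.1.** Assume $G$ is nonempty. Choose a power of two $s_0=O((k/\varepsilon)\ln(k/\varepsilon))$, at least $16$, such that the sum of $C_1k(\ln s)/s$ over all powers of two $s>s_0$ is at most $\varepsilon/2$. Start with $F=G$ and a sufficiently large power of two $s$. Apply the lemma repeatedly, halving $s$ each time. We obtain $F$ with $\mathcal E_p(F)\ge(1-\varepsilon/2)\mathcal E_p(G)$ and $|F|\le e^{s_0}\mathcal E_p(G)/p$.

At most $\varepsilon\mathcal E_p(G)/2$ vertices have degree above $2ke^{s_0}/(\varepsilon p)$ in $F$. Delete all edges through them. Any packing loses at most one edge for each such vertex. $\square$

### 4.1 Analysis

We write $\mathbb H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats. In $\mathrm{KL}(X|Z\,\|\,\cdot)$, the first argument is the conditional law of $X$ given $Z$.

The proof combines four known devices. We split edges into heavy and light ones as in [4], and reveal a few variables to reduce correlation as in [20]. We separate disjoint sets by a random superset as in [13], and couple distributions by exponential clocks as in [16].

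**FACT 4.3.** *Let $P,Q$ be laws on subsets of $F$, where $P$ includes edges independently. For $s\ge1$,*
$$\mathbf E_Q[\nu]\le(1+1/s)\,\mathbf E_P[\nu]+s\,\mathrm{KL}(Q\|P).$$

**PROOF.** Deleting an edge lowers $\nu$ by zero or one, and at most $\nu$ edges lower it. For such *self-bounding* functions of independent variables, Boucheron, Lugosi and Massart [7] prove $\ln\mathbf E_P[e^{\lambda\nu}]\le(e^\lambda-1)\mathbf E_P[\nu]$. The variational formula for relative entropy gives $\lambda\mathbf E_Q[\nu]\le\mathrm{KL}(Q\|P)+\ln\mathbf E_P[e^{\lambda\nu}]$. Take $\lambda=1/s$ and use $e^\lambda-1\le\lambda+\lambda^2$. $\square$

**PROOF OF LEMMA 4.2.** Let $\mu=\mathcal E_p(F)$ and $R=F_p$. Put $B=s^4$, $b=|F|$ and $n=Bb$. Choose a maximum packing of $R$ by a fixed rule. Place its edges in $n$ slots by a uniformly random injection, and fill the other slots with a blank symbol. The resulting sequence $Y=(Y_1,\dots,Y_n)$ is exchangeable. Divide it into $B$ consecutive *batches* of length $b$.

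*Step 1: Reveal a few batches.* By exchangeability, $h_i=\mathbb H(Y_{i+1}\mid Y_1,\dots,Y_i)$ is nonincreasing in $i$. Since $Y_1$ is an edge with probability $\mu/n$, we have $nh_0\le\mu\ln(en|F|/\mu)$. A given sequence containing $i$ edges has probability at most $p^i(n-i)!/n!\le(ep/n)^i$, so $\mathbb H(Y)\ge\mu\ln(n/(ep))$. Consequently,
$$\sum_{i=0}^{n-1}(h_0-h_i)\le(s+2)\mu.$$
As $sb\le n/2$, this gives $h_0-h_{sb}\le2(s+2)\mu/n$. Hence some $j\in\{0,\dots,s-1\}$ has $h_{jb}-h_{(j+1)b}\le4\mu/n$.

Let $Z$ be the first $j$ batches, and let $\pi_Z$ be the conditional law of any one later entry. Every later batch $\mathbf Y_\ell$ satisfies
$$\mathbf E\,\mathrm{KL}(\mathbf Y_\ell|Z\,\|\,\pi_Z^{\otimes b})=\sum_{i=jb}^{(j+1)b-1}(h_{jb}-h_i)\le4\mu/B. \tag{4.1}$$

Revealing $Z$ says little about the other edges. Let $\bar Z$ be the set of edges in $Z$, and let $\sigma=\mathbf E|\bar Z|\le\mu/s^3$. Given $\bar Z$, the arrangement of $Z$ is independent of $R$. For disjoint $z,J\subseteq F$,
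$$\Pr[\bar Z=z,\ R\setminus z=J]\le p^{|z|}\Pr[(F\setminus z)_p=J].$$
Subadditivity of entropy gives $\mathbb H(\bar Z)\le\sigma\ln(e|F|/\sigma)$. Therefore
$$\mathbf E\,\mathrm{KL}\big((R\setminus\bar Z)|Z\,\big\|\,(F\setminus\bar Z)_p\big)\le\mathbb H(\bar Z)+\sigma\ln p\le\sigma\ln\frac{e^{s+1}\mu}{\sigma}\le\frac{2\mu}{s^2}. \tag{4.2}$$
When $\sigma=0$ the left side is zero.

*Step 2: Choose the subhypergraph.* Given $Z$, put each edge $f$ into $F'$ independently with probability $\min\{1,Ln\pi_Z(f)/p\}$, where $L=e^{s/4}$. Then $\mathbf E|F'|\le L\mu/p$.

Call $f$ *heavy* if this probability is one, and *light* otherwise. No heavy edge occurs in $Z$, since $\pi_Z$ vanishes on $\bar Z$. Given $Z$, a fresh realization $F'_p$ includes edges independently, with probability $p$ for a heavy edge and $Ln\pi_Z(f)$ for a light edge $f$.

*Step 3: Weaken the dependence among light edges.* For $\ell>j$, let $\mathbf X_\ell$ be batch $\ell$ with its heavy edges replaced by blanks. Let $\lambda_Z$ be the law of one of its entries given $Z$. We replace these batches in order by new batches $\mathbf X'_\ell$. Throughout, the current light batches and the heavy edges of $Y$ together form a packing.

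At stage $\ell$, let $U$ be the vertices covered by $\mathbf X_\ell$, and $U'$ those covered by the rest of the current packing. Form $W$ from $U$ by adding each vertex outside $U\cup U'$ independently with probability $1/B$. Draw $\mathbf X'_\ell$, with fresh randomness, from the conditional law of $\mathbf X_\ell$ given $(Z,W)$.

The new batch is a packing inside $W$, so it avoids $U'$. Also, $(Z,\mathbf X'_\ell)$ has the same law as $(Z,\mathbf X_\ell)$. In particular, at every stage $\mathbf E|U|\le k\mu/B$ and $\mathbf E|U'|\le k\mu$.

Let $\mathcal A$ denote everything generated before $W$. Compare the law of $W$ given $\mathcal A$ with the law that includes every vertex independently with probability $1/B$. This gives
$$I(\mathbf X'_\ell;\mathcal A\mid Z)\le I(W;\mathcal A\mid Z)\le\mathbf E|U|\ln B+\mathbf E|U'|\ln\frac B{B-1}\le\frac{k\mu}B(\ln B+2).$$
Blanking heavy edges cannot increase the divergence in (4.1). Hence
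$$\begin{aligned}
\mathbf E\,\mathrm{KL}\big(\mathbf X'_\ell|R,Y,\mathbf X'_{<\ell}\,\big\|\,\lambda_Z^{\otimes b}\big)
&=I(\mathbf X'_\ell;R,Y,\mathbf X'_{<\ell}\mid Z)+\mathbf E\,\mathrm{KL}(\mathbf X_\ell|Z\,\|\,\lambda_Z^{\otimes b})\\
&\le\frac\mu B\big(k(\ln B+2)+4\big).
\end{aligned}$$
List the entries of the new batches as $X'_1,X'_2,\dots$, and let $\rho_i$ be the law of $X'_i$ given $(R,Y,X'_{<i})$. The chain rule yields
$$\sum_i\mathbf E\,\mathrm{KL}(\rho_i\|\lambda_Z)=O(\mu k\ln s). \tag{4.3}$$

*Step 4: Find the new edges in an independent sample.* We generate the same joint law of $(R,Y,X')$ in another way. Take independent exponential variables $\tau_{i,x}$ of mean one, for each slot $i$ and symbol $x$, independently of $(R,Y)$. In order, let $X'_i$ be the symbol minimizing $\tau_{i,x}/\rho_i(x)$. Given the past, the minimizer has law $\rho_i$, and the minimum is an independent exponential variable of mean one.

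Let $S$ be the set of light edges $f$ with $\tau_{i,f}\le L\pi_Z(f)$ for some $i$. Given $Z$, this set is independent of $R$. It includes light edges independently, with probabilities at most $Ln\pi_Z(f)$.

The conditional probability that $X'_i$ is an edge outside $S$ is at most
$$\sum_{f\in F:\ \rho_i(f)>0}\rho_i(f)\,e^{-L\lambda_Z(f)/\rho_i(f)}\le e^{-\sqrt L}\rho_i(F)+\frac{\mathrm{KL}(\rho_i\|\lambda_Z)}{\ln\sqrt L-1}.$$
The first term covers the edges with $\rho_i(f)\le\sqrt L\,\lambda_Z(f)$. For the others, write the divergence as a sum of the nonnegative terms $\rho\ln(\rho/\lambda)-\rho+\lambda$. Each such edge contributes at least $\rho_i(f)(\ln\sqrt L-1)$ to that sum.

Since $\ln\sqrt L-1\ge s/16$, equation (4.3) shows that in expectation only $O(\mu k(\ln s)/s)$ new edges lie outside $S$. The packing at the end of Step 3 has expected size $\mu-\sigma$. If $R_{\mathrm h}$ denotes the heavy edges of $R$, we obtain
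$$\mathbf E[\nu(R_{\mathrm h}\cup S)]\ge\mu-O(\mu k(\ln s)/s). \tag{4.4}$$

*Step 5: Return to a fresh realization.* Given $Z$, apply Fact 4.3 with $Q$ the law of $R_{\mathrm h}\cup S$. Let $P$ be the law obtained by replacing $R_{\mathrm h}$ with a fresh $p$-random subset of the heavy edges. Then $P$ is a product law, dominated by the law of $F'_p$. By (4.2), the divergence averages at most $2\mu/s^2$. Thus
$$\mathbf E[\nu(R_{\mathrm h}\cup S)]\le(1+1/s)\,\mathbf E[\mathcal E_p(F')]+2\mu/s.$$

Together with (4.4), this shows that the nonnegative variable $\mu-\mathcal E_p(F')$ has mean at most $\eta\mu/3$ if $C_1$ is large enough. By Markov's inequality, some outcome has both $\mathcal E_p(F')\ge(1-\eta)\mu$ and $|F'|\le3L\mu/p$. For that outcome,
$$|F'|\le6e^{s/4}\mathcal E_p(F')/p\le e^{s/2}\mathcal E_p(F')/p.\qquad\square$$

## 5. APPLICATIONS

### Small Compensation Costs.

In the planning problem of [12], a deal that is accepted but not executed incurs a compensation cost. Suppose each payoff is $1$ and each compensation cost is $\rho\in(0,1]$. The optimal expected profit is
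$$\mathrm{OPT}=\max_{H\subseteq G}\big\{(1+\rho)\mathcal E_p(H)-\rho p|H|\big\}.$$
Golovin's algorithm is analyzed against the upper bound $\mathrm{OPT}\le\mathcal E_p(G)$. Extremely small costs can already make this bound loose.

**COROLLARY 5.1.** *With $k,p,g,c$ and $G$ as in Theorem 3.2, if $2k^{-ck/g}\le\rho\le1$ then $\mathrm{OPT}\le2\mathcal E_p(G)/g$. Conversely, with $\varepsilon$ and $K$ as in Theorem 4.1, if $\rho\le\varepsilon/K$ then every unit-payoff market with deals of size at most $k$ has $\mathrm{OPT}\ge(1-2\varepsilon)\mathcal E_p(G)$.*

**PROOF.** An optimal $H$ has nonnegative profit, so $\rho p|H|\le2\nu(G)$. Theorem 3.2 then applies to $H$ and gives the first claim. For the second, use the subhypergraph from Theorem 4.1. $\square$

### Rainbow Matchings.

Take the construction in Theorem 3.2 with one copy of each edge. It gives $k^{\Omega(k)}$ matchings of size $m$ in a $k$-uniform hypergraph, such that any $t=m/k^{\Omega(1)}$ disjoint edges come from a single matching. In particular, there is no *rainbow* matching of size $t$, meaning one whose edges come from distinct matchings. Munhá Correia, Sudakov and Tomon [8] show that a family without such a rainbow matching has at most $(t-1)\binom{tk}{k}$ members. Here $t\le k$, so that bound is $k^{O(k)}$, and our exponent is optimal up to a constant factor.

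## 6. CONCLUSIONS AND OPEN PROBLEMS

For unit payoffs and fixed $p$, every fixed ratio strictly between $p$ and $1$ costs degree $k^{\Theta(k)}$ in the worst case. For small $p$ and degree $\lceil1/p\rceil$, Golovin's linear loss can be improved by at most a logarithmic factor. Several questions remain.

1. *The remaining logarithm.* Is a loss of $O(k/\log k)$ always attainable with degree $\lceil1/p\rceil$?
2. *The full tradeoff.* Theorem 3.2 requires degree $k^{\Omega(k/g)}/p$ to lose less than $g$. Is this tight when $g$ grows with $k$?
3. *The constant in the exponent.* How many labels can a rigid system of rank $k$ have when $m\le k$ and $t=o(m)$? Is $k^{(1-o(1))k}$ possible?
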